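# Sums of Quasi-Concave Objectives: The Smallest Cone of Stationarity Weights and the Largest Dominance Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Charnes, Huang, Rousseau, Sun and Wei certifies that a point maximizes a sum of quasi-concave functions over a convex set when every summand is separately stationary and nondegenerate there. We weaken this requirement for bounded feasible sets and summands whose gradients are Lipschitz and nonzero at the point. It then suffices that weighted sums be stationary for the weights in an explicit compact box, which depends on one condition number per summand. The cone generated by this box is the smallest closed convex cone of weights that works for all problems with the given condition numbers. Under the same assumptions on the objectives of a multi-objective problem, we find the largest dominance cone for which a stationary point is guaranteed to be weakly nondominated, and the best bounds on its trade-offs. Two examples illustrate the results.

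## 1. Introduction

For a sum of concave functions on a convex set, stationarity of the sum implies global optimality. Arrow and Enthoven [1] and Ferland [5] obtained the same implication for one quasi-concave function under a nondegeneracy condition on its gradient. Since quasi-concavity is lost under addition, their results do not cover sums. Charnes, Huang, Rousseau, Sun and Wei [2, Theorem 3.1] treated sums by grouping the terms into quasi-concave blocks and requiring each block to be stationary by itself. Equivalently, *every* nonnegative weighted sum of the blocks must be stationary. Each block then attains its own maximum at the point, so a gain in one block can never be offset by a loss in another.

Later work has supplied several qualitative criteria. Crouzeix and Ferland [4] showed that a differentiable quasi-concave function on an open convex set is pseudo-concave exactly when its critical points are global maxima. Ivanov gave vector and second-order results [8], [9], and characterized pseudo-concavity by comparing an increment with a positive multiple of its linearization [7]. To compare gains with losses, one needs bounds on this multiple. Chew and Choo [3] assumed such bounds to prove proper efficiency in pseudolinear problems. Two-sided bounds also define the "tilted convexity" of Martínez-Rubio [11], which Pedramfar, Khanna, Quinn and Aggarwal [13] study as a scale between convexity and quasi-convexity. For Lipschitz quasi-concave functions on the whole space, gains can be bounded by projecting onto a tangent hyperplane, an argument that goes back to Nesterov [12]. On a general domain the projection may not be available.

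Here we determine the optimal bounds on an arbitrary convex domain. Let $F$ be quasi-concave with an $M$-Lipschitz gradient, let $\nabla F(x)\ne0$, and put $\kappa=M\|y-x\|/\|\nabla F(x)\|$. Gradients are taken in the affine hull of the domain. We prove that

$$F(y)-F(x)\le\max\{a(\kappa)z,\ b(\kappa)z\},\qquad z=\nabla F(x)\cdot(y-x),$$

where

$$a(\kappa)=\begin{cases}1-\kappa+\kappa^2/3,&0\le\kappa\le1,\\[2pt] 1/(3\kappa),&\kappa\ge1,\end{cases}\qquad\qquad b(\kappa)=1+\kappa+\kappa^2/3. \tag{1.1}$$

Neither constant can be improved, for any $\kappa$.

Our main result, Theorem 3.2, contains [2, Theorem 3.1]. For blocks of the kind just described and a bounded feasible set, it replaces the whole orthant of weights by the box $\prod_i[a(\kappa_i),b(\kappa_i)]$. Theorem 3.3 gives the converse: a set of weights suffices for all such problems with given $\kappa_i$ only if its closed convex conical hull contains this box. Section 4 solves the corresponding problem for dominance cones.

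The two-slope form of the inequality, and the passage from bounded multiples to proper efficiency, belong to the works cited above. To our knowledge, the inequality with the constants (1.1) and the two optimal cones are new.

## 2. Quasi-Concavity, Stationarity and Nondominated Solutions

This section fixes notation, recalls two known results, and proves a differential inequality needed later.

We use the Euclidean norm on $E^n$ and the corresponding operator norm, and write $t_+=\max\{t,0\}$. Throughout, $X\subset D\subset E^n$ are convex and $\bar x\in X$. All functions are differentiable on an open set containing $D$. We assume that $\operatorname{Int}D\neq\emptyset$. This is no restriction, provided that one works, and takes gradients, in the affine hull of $D$.

A function $F$ is quasi-concave on $D$ if all the sets $\{x\in D:F(x)\ge\alpha\}$ are convex.

**Definition 2.1:** Let $S\subset D$ and $M\ge0$. A function $F$ is *$M$-smooth along $S$* if, for every $M'>M$, each point of $S$ has a neighborhood $U$ such that $\nabla F$ is $M'$-Lipschitz on $U\cap D$.

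This holds if $\nabla F$ is $M$-Lipschitz on $D$. It also holds if $F$ is $C^2$ near $S$ and $\|\nabla^2F\|\le M$ on $S$.

**Definition 2.2:** Given functions $F_1,\dots,F_k$ and $p\in E^k$, the point $\bar x$ is *$p$-stationary* if

$$\sum_{i=1}^kp_i\nabla F_i(\bar x)\cdot(x-\bar x)\le0\qquad\text{for all }x\in X.$$

The vectors $p$ for which this holds form a closed convex cone.

**Definition 2.3** (cf. [14]): Let $f=(f_1,\dots,f_\ell)$ and let $W\supset E^\ell_+$ be a convex cone. The point $\bar x$ is *nondominated* for $W$ if no $x\in X$ has $f(x)-f(\bar x)\in W\setminus\{0\}$. It is *weakly nondominated* if no $x\in X$ has $f(x)-f(\bar x)\in\operatorname{Int}W$.

The constants (1.1) can be written as

$$a(\kappa)=\int_0^1(1-\kappa s)_+^2\,ds,\qquad b(\kappa)=\int_0^1(1+\kappa s)^2\,ds .$$

Put $\psi_\kappa(z)=\max\{a(\kappa)z,b(\kappa)z\}$. This function is continuous in $(\kappa,z)$ and nondecreasing in $\kappa$. As a function of $z$ it is an increasing bijection, with inverse $\psi_\kappa^{-1}(w)=\min\{w/a(\kappa),w/b(\kappa)\}$.

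**Lemma 2.1** [10]: If $F$ is quasi-concave on $D$, $x,y\in D$ and $F(y)\ge F(x)$, then $\nabla F(x)\cdot(y-x)\ge0$.

**Lemma 2.2** [1], [5], [2]: Let $F$ be quasi-concave on $D$. Suppose that either

(i) $\nabla F(\bar x)\cdot(x^1-\bar x)<0$ for some $x^1\in D$, or

(ii) $\nabla F(\bar x)\ne0$ and $F$ is twice differentiable on $D$.

Then $F(x)\le F(\bar x)$ for every $x\in D$ with $\nabla F(\bar x)\cdot(x-\bar x)\le0$.

This is the one-block case of [2, Theorem 3.1], applied to the segment $[\bar x,x]$. We use it only to include the earlier theorem in ours.

**Lemma 2.3:** Let $F$ be quasi-concave on $D$, with $\nabla F$ being $M$-Lipschitz on $D$. Let $u$ be a unit vector. Along the line $x+su$ define

$$v(s)=\nabla F(x+su),\qquad \rho=\|v\|,\qquad h=v\cdot u,\qquad Q=\rho^2/h .$$

Suppose that $x+su\in\operatorname{Int}D$, that $\nabla F$ is differentiable at this point, and that $h(s)\ne0$. Then, at $s$,

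$$Q'\ge-2\bigl(M-\operatorname{sgn}(h)\,\rho'\bigr). \tag{2.1}$$

**Proof:** The Hessian $H$ at the point is symmetric, with $\|H\|\le M$. Moreover,

$$\tau\cdot H\tau\le0\qquad\text{whenever }\tau\cdot v=0. \tag{2.2}$$

Otherwise $F$ would have a strict local minimum along the line with direction $\tau$, contrary to quasi-concavity.

Put $\nu=v/\rho$, so that $\rho'=\nu\cdot Hu$ and $h'=u\cdot Hu$. The vector $\tau=v-Qu$ is orthogonal to $v$. Hence

$$Q'=\frac{2Q\,v\cdot Hu-Q^2\,u\cdot Hu}{\rho^2}=\frac{v\cdot Hv-\tau\cdot H\tau}{\rho^2}\ge\nu\cdot H\nu .$$

Write $\eta=-\nu\cdot H\nu$, so that $Q'\ge-\eta$. If $\eta\le0$, then (2.1) follows from $|\rho'|\le M$.

Suppose that $0<\eta\le M$. Decompose $u=(h/\rho)\nu+e$, where $e\cdot\nu=0$ and $\|e\|\le1$. The matrix $MI+H$ is positive semidefinite. The Cauchy–Schwarz inequality for this matrix and (2.2) give

$$(\nu\cdot He)^2\le(M-\eta)\bigl(M\|e\|^2+e\cdot He\bigr)\le(M-\eta)M\le(M-\eta/2)^2 .$$

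Therefore

$$\operatorname{sgn}(h)\rho'\le-\frac{|h|}{\rho}\,\eta+|\nu\cdot He|\le M-\frac\eta2 .$$

Together with $Q'\ge-\eta$, this proves (2.1). Q.E.D.

## 3. Maximizing a Sum of Quasi-Concave Blocks

We begin with the inequality for one function (Theorem 3.1). Theorem 3.2 applies it to sums, and Theorem 3.3 identifies all sets of weights that can serve the same purpose.

**Theorem 3.1:** Let $F$ be quasi-concave on $D$ and $M$-smooth along a segment $[x,y]\subset D$. Suppose that $\nabla F(x)\ne0$ and $M\|y-x\|\le\kappa\|\nabla F(x)\|$. Then

$$F(y)-F(x)\le\psi_\kappa\bigl(\nabla F(x)\cdot(y-x)\bigr). \tag{3.1}$$

**Proof:** We may assume that $y\ne x$ and, by monotonicity in $\kappa$, that $\kappa=M\|y-x\|/\|\nabla F(x)\|$. Put $u=(y-x)/\|y-x\|$.

*Step 1: Reductions.* Fix $M'>M$. By compactness, $\nabla F$ is locally $M'$-Lipschitz on the intersection of $D$ with some open convex neighborhood of $[x,y]$. This intersection is convex and has interior points, and $\nabla F$ is $M'$-Lipschitz on all of it. Since we can let $M'\downarrow M$ at the end, we may assume that $M>0$ and that $\nabla F$ is $M$-Lipschitz on $D$.

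By Rademacher's theorem, $\nabla F$ is differentiable on $\operatorname{Int}D$ outside a null set. By Fubini's theorem, almost every line parallel to $u$ meets that null set in a set of length zero. Contract $[x,y]$ slightly toward an interior point of $D$, and then translate it slightly onto such a line. Both sides of (3.1), with $\kappa$ as above, are continuous in $(x,y)$ where $\nabla F(x)\neq0$. It is therefore enough to treat a segment that lies in $\operatorname{Int}D$ and at almost every point of which $\nabla F$ is differentiable.

Use the notation of Lemma 2.3, and put

$$r=\|y-x\|,\qquad g(s)=F(x+su),\qquad\gamma=\rho(0)>0.$$

Then $g'=h$, $|h|\le\rho$, and $\rho$ is $M$-Lipschitz. On any interval where $h\ne0$, the function $Q$ is locally Lipschitz. By Lemma 2.3, on every such interval,

$$Q(s)+2\bigl(Ms-\operatorname{sgn}(h)\rho(s)\bigr)\quad\text{is nondecreasing.} \tag{3.2}$$

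*Step 2: The case $h(0)<0$.* Put

$$q=\gamma^2/|h(0)|\ge\gamma,\qquad R(s)=\gamma-Ms,\qquad\delta(s)=\rho(s)-R(s)\ge0 .$$

As long as $h<0$ on $[0,s]$, (3.2) gives $|Q(s)|\le q+2\delta(s)$. If also $s<\gamma/M$, then $0<R\le q$, and

$$|h|=\frac{\rho^2}{|Q|}\ge\frac{(R+\delta)^2}{q+2\delta}\ge R\,\frac{R+2\delta}{q+2\delta}\ge\frac{R^2}{q}.$$

By continuity, $h$ cannot have a first zero in $[0,r]\cap[0,\gamma/M)$. The estimate therefore holds throughout that interval.

Since $g(s)<g(0)$ for small $s>0$, quasi-concavity gives $g(s)<g(0)$ for all $s\in(0,r]$. For $0<s<s'\le r$, the inequality $g(s)\ge\min\{g(0),g(s')\}$ then forces $g(s)\ge g(s')$. Thus $h\le0$ on $[0,r]$. Combining the two estimates,

$$h(s)\le h(0)(1-Ms/\gamma)_+^2\qquad(0\le s\le r).$$

Integration gives $g(r)-g(0)\le a(\kappa)\,r\,h(0)$, which is (3.1).

*Step 3: The case $h(0)\ge0$.* There is nothing to prove unless $g(r)>g(0)$. In that case let $r_1\in(0,r]$ be the first maximizer of $g$ on $[0,r]$, and fix $s_1\in(0,r_1)$.

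There is a closed ball in $D$, with center $x+r_1u$ and radius $\varepsilon>0$, on which $F>\max_{[0,s_1]}g$. Apply Lemma 2.1 to $x+su$ and each point of this ball. We obtain

$$(r_1-s)\,h(s)\ge\varepsilon\rho(s)\qquad(0\le s\le s_1). \tag{3.3}$$

In particular, $h(0)>0$. On $[0,s_1]$ we have $h\ge0$, and $h$ vanishes only where $\rho$ does. Wherever $\rho>0$, we also have $0<Q\le(r/\varepsilon)\rho$.

Now put

$$q=\gamma^2/h(0),\qquad R(s)=\gamma+Ms,\qquad\delta(s)=R(s)-\rho(s).$$

The function $\delta$ is nonnegative and nondecreasing. We claim that

$$(q-2\delta)\,h\le\rho^2\qquad\text{on }[0,s_1]. \tag{3.4}$$

Before the first zero of $\rho$, (3.2) gives $Q\ge q-2\delta$, which is (3.4). Suppose that $\rho$ has a first zero $s_0\le s_1$. Then $Q(s)\to0$ as $s\uparrow s_0$, so $q-2\delta(s_0)\le0$. The left side of (3.4) is consequently nonpositive on $[s_0,s_1]$. This proves the claim.

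Using $h\le\rho$, we conclude that

$$qh\le\rho^2+2\delta\rho\le(\rho+\delta)^2=R^2 .$$

Since $s_1<r_1$ was arbitrary, $h(s)\le h(0)(1+Ms/\gamma)^2$ on $[0,r_1)$. Hence

$$g(r)-g(0)\le g(r_1)-g(0)\le h(0)\int_0^r(1+Ms/\gamma)^2\,ds=b(\kappa)\,r\,h(0).$$

Q.E.D.

We turn to the problem

$$\operatorname{Max}\ \sum_{j\in L}f_j(x)\quad\text{s.t. }x\in X,\qquad L=\{1,\dots,\ell\}. \tag{P}$$

**Theorem 3.2:** Let $T_1,\dots,T_k$ be a partition of $L$ such that each block $F_i=\sum_{j\in T_i}f_j$ is quasi-concave on $D$. Suppose that each block can be assigned an interval $I_i$ by one of the following rules. Different blocks may use different rules.

(a) Take $I_i=[a(\kappa_i),b(\kappa_i)]$ if $\nabla F_i(\bar x)\ne0$, $F_i$ is $M_i$-smooth along $X$, and $\kappa_i\in[0,\infty)$ satisfies

$$M_i\|x-\bar x\|\le\kappa_i\|\nabla F_i(\bar x)\|\qquad\text{for all }x\in X.$$

(b) Take $I_i=\{1\}$ if $F_i$ is concave on $D$.

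(c) Take $I_i=[0,\infty)$ if $F_i$ satisfies (i) or (ii) of Lemma 2.2.

Let $B=I_1\times\dots\times I_k$. Then, for every $x\in X$,

$$\sum_{j\in L}f_j(x)-\sum_{j\in L}f_j(\bar x)\le\sup_{p\in B}\ \sum_{i=1}^kp_i\nabla F_i(\bar x)\cdot(x-\bar x). \tag{3.5}$$

In particular, $\bar x$ solves (P) if it is $p$-stationary for all $p\in B$.

**Proof:** Fix $x\in X$ and put $z_i=\nabla F_i(\bar x)\cdot(x-\bar x)$. It suffices to find, for each $i$, a number $p_i\in I_i$ with $F_i(x)-F_i(\bar x)\le p_iz_i$.

Under (a), Theorem 3.1 shows that one of the endpoints of $I_i$ will do. Under (b), take $p_i=1$. Under (c), take $p_i$ sufficiently large if $z_i>0$. If $z_i\le0$, take $p_i=0$ and apply Lemma 2.2. Q.E.D.

Using (c) for all blocks gives $B=E^k_+$ and recovers both parts of [2, Theorem 3.1]. Using (b) for all blocks gives the classical condition for concave programs.

Suppose that $X$ is compact and the blocks are $C^2$ near $X$. Every block covered by [2, Theorem 3.1] then also satisfies (a), with $M_i=\max_X\|\nabla^2F_i\|$. The box becomes a compact subset of the open orthant, and only its $2^k$ vertices have to be checked. When the stationarity test fails, (3.5) still bounds the optimality gap.

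**Corollary 1:** Under the assumptions of Theorem 3.2, let $X=\{x\in D:g_1(x)\ge0,\dots,g_m(x)\ge0\}$, where the $g_\mu$ are quasi-concave on $D$. Suppose that for each $p\in B$ there is $\lambda\in E^m_+$ with

$$\sum_ip_i\nabla F_i(\bar x)+\sum_\mu\lambda_\mu\nabla g_\mu(\bar x)=0,\qquad\lambda_\mu g_\mu(\bar x)=0\quad(1\le\mu\le m).$$

Then $\bar x$ solves (P).

**Proof:** If $\lambda_\mu>0$, Lemma 2.1 gives $\nabla g_\mu(\bar x)\cdot(x-\bar x)\ge0$ on $X$. Hence $\bar x$ is $p$-stationary for every $p\in B$. Q.E.D.

The next lemma shows that both constants in Theorem 3.1 are optimal.

**Lemma 3.1:** Let $D=E^2_+$ and $X=[0,1]\times\{0\}$. Fix $\kappa\ge0$, a real number $z$, and $\eta>0$. For every sufficiently small $\varepsilon>0$ there is a real-analytic function $F$ on $E^2$, quasi-concave on $D$, such that

$$F(0)=0,\qquad\nabla F(0)=(\varepsilon z,1),\qquad\|\nabla^2F\|\le\kappa\ \text{ on }X,\qquad F(1,0)\ge\varepsilon\bigl(\psi_\kappa(z)-\eta\bigr).$$

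In particular, $F$ satisfies rule (a) at $\bar x=0$ with the constant $\kappa$.

**Proof:** If $\kappa=0$, take $F(s,t)=\varepsilon zs+t$. Suppose that $\kappa>0$. Let $\theta=1$ if $z\ge0$, and $\theta=-1$ otherwise. For $N>0$ put

$$\sigma(y)=\log(1+e^y),\qquad c(s)=\frac{\sigma\bigl(N(1+\theta\kappa s)\bigr)}{\sigma(N)} .$$

Then $c>0$, $c(0)=1$, and $|c'|\le\kappa N/\sigma(N)<\kappa$. Moreover,

$$\sigma\sigma''-(\sigma')^2=\frac{e^y(\sigma-e^y)}{(1+e^y)^2}<0 .$$

Thus $\log c$ is concave, and $1/c$ is convex.

Since $0\le\sigma(y)-y_+\le\log2$, the function $c$ tends to $(1+\theta\kappa s)_+$ uniformly on $[0,1]$ as $N\to\infty$. Fix $N$ so large that $z\int_0^1c^2\ge\psi_\kappa(z)-\eta$, and define

$$G(s)=\varepsilon z\int_0^sc(\xi)^2\,d\xi,\qquad F(s,t)=c(s)\,t+G(s).$$

The assertions about $F(0)$, $\nabla F(0)$ and $F(1,0)$ follow at once. On $X$,

$$\nabla^2F=c'(s)\begin{pmatrix}2\varepsilon z\,c(s)&1\\1&0\end{pmatrix},$$

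and its norm is at most $\kappa$ for small $\varepsilon$.

It remains to check quasi-concavity. For a real number $\alpha$, put $\varphi=(\alpha-G)/c$. Then

$$\{F\ge\alpha\}\cap D=\{(s,t):s\ge0,\ t\ge\varphi(s)_+\}.$$

Since $G'=\varepsilon zc^2$,

$$\varphi''=(\alpha-G)(1/c)''-2G'(1/c)'-G''/c=(\alpha-G)(1/c)''.$$

Because $G$ is monotone, $\{\varphi>0\}$ is empty, an open half-line, or the whole line. The function $\varphi$ is convex on this set and vanishes at its finite endpoint, if there is one. Hence $\varphi_+$ is convex, and so is $\{F\ge\alpha\}\cap D$. Q.E.D.

For $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_k)\in E^k_+$, call $(D,X,\bar x,F_1,\dots,F_k)$ a *$\boldsymbol\kappa$-problem* if each $F_i$ is quasi-concave on $D$ and satisfies rule (a) with the constant $\kappa_i$. The dimension $n$ is arbitrary. Put

$$B(\boldsymbol\kappa)=\prod_{i=1}^k[a(\kappa_i),b(\kappa_i)].$$

**Theorem 3.3:** For a nonempty set $V\subset E^k$, the following are equivalent.

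(i) In every $\boldsymbol\kappa$-problem, if $\bar x$ is $p$-stationary for all $p\in V$, then $\bar x$ maximizes $\sum_iF_i$ over $X$.

(ii) The closed convex cone generated by $V$ contains $B(\boldsymbol\kappa)$.

If (ii) fails, there is a counterexample to (i) with $D=E^2_+$, $X$ a segment, and real-analytic blocks.

**Proof:** The stationarity weights form a closed convex cone, so (ii) implies (i) by Theorem 3.2.

Suppose that some $\hat p\in B(\boldsymbol\kappa)$ lies outside the closed convex cone generated by $V$. By separation there is $z\in E^k$ with $\hat p\cdot z>0$ and $p\cdot z\le0$ for all $p\in V$. Choose $\eta>0$ with $k\eta<\hat p\cdot z$. Let $F_i$ be given by Lemma 3.1 for $(\kappa_i,z_i,\eta)$, with a common $\varepsilon$.

For $p\in V$ and $0\le s\le1$,

$$\sum_ip_i\nabla F_i(0)\cdot(s,0)=\varepsilon s\,p\cdot z\le0 ,$$

so $\bar x=0$ is $p$-stationary. On the other hand,

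$$\sum_iF_i(1,0)\ge\varepsilon\Bigl(\sum_i\psi_{\kappa_i}(z_i)-k\eta\Bigr)\ge\varepsilon(\hat p\cdot z-k\eta)>0=\sum_iF_i(0).$$

Thus (i) fails. Q.E.D.

At $\boldsymbol\kappa=0$ the box is the single point $(1,\dots,1)$. As all $\kappa_i\to\infty$, the boxes exhaust the open orthant. The blockwise condition of [2] is therefore exactly the weight condition needed when no bound on the $\kappa_i$ is known.

## 4. Construction of the Largest Dominance Cone

We now ask what stationarity for a single weight vector implies. In this section each objective is its own block, and $f=(f_1,\dots,f_\ell)$.

Fix $\boldsymbol\kappa\in E^\ell_+$ and $p\in E^\ell_+\setminus\{0\}$, and write $a_j=a(\kappa_j)$, $b_j=b(\kappa_j)$. Define

$$\Phi(w)=\sum_{j\in L}p_j\min\Bigl\{\frac{w_j}{a_j},\frac{w_j}{b_j}\Bigr\},\qquad W(p,\boldsymbol\kappa)=\{w\in E^\ell:\Phi(w)\ge0\}.$$

Thus $\Phi(w)$ is the minimum of $q\cdot w$ over the box

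$$B'=\prod_{j\in L}[p_j/b_j,\ p_j/a_j].$$

The set $W(p,\boldsymbol\kappa)$ is a polyhedral convex cone containing $E^\ell_+$. Since $\Phi$ is continuous and strictly increasing in the direction $\mathbf 1=(1,\dots,1)$, the interior of this cone is $\{\Phi>0\}$.

**Theorem 4.1:**

(i) In a $\boldsymbol\kappa$-problem, a $p$-stationary point $\bar x$ is weakly nondominated for $W(p,\boldsymbol\kappa)$. It is therefore nondominated for every convex cone $W\supset E^\ell_+$ on whose nonzero elements $\Phi$ is positive.

(ii) Let $W\supset E_+^\ell$ be a convex cone not contained in $W(p,\boldsymbol\kappa)$. Then there is a $\boldsymbol\kappa$-problem in which $\bar x$ is $p$-stationary but not weakly nondominated for $W$.

**Proof:** (i) Let $x\in X$ and $w=f(x)-f(\bar x)$. Theorem 3.1 gives $\psi_{\kappa_j}^{-1}(w_j)\le\nabla f_j(\bar x)\cdot(x-\bar x)$. Multiplying by $p_j$ and adding, we obtain $\Phi(w)\le0$.

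(ii) Choose $w\in W$ with $\Phi(w)<0$, and then $\eta>0$ with $\Phi(w+2\eta\mathbf 1)\le0$. Put $z_j=\psi_{\kappa_j}^{-1}(w_j+2\eta)$, so that $p\cdot z\le0$. Lemma 3.1, with a common $\varepsilon$, supplies objectives for which $\bar x=0$ is $p$-stationary and

$$f_j(1,0)-f_j(0)\ge\varepsilon(w_j+\eta)\qquad(j\in L). \tag{4.1}$$

Hence $f(1,0)-f(0)\in\varepsilon w+\operatorname{Int}E^\ell_+\subset\operatorname{Int}W$. Q.E.D.

In [2, Section 4], preferences are expressed by a closed convex cone $V\subset E^\ell_+$. The associated dominance cone is $W=\{w:q\cdot w\ge0\text{ for all }q\in V\}$. By Theorem 4.1 and the bipolar theorem, $p$-stationarity guarantees weak nondominance for this $W$ in all $\boldsymbol\kappa$-problems if and only if $B'\subset V$.

Following Geoffrion [6], call $\bar x$ *properly efficient* if there is $C>0$ with the following property. Whenever $x\in X$ and $f_i(x)>f_i(\bar x)$, some $j\ne i$ satisfies

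$$f_i(x)-f_i(\bar x)\le C\bigl(f_j(\bar x)-f_j(x)\bigr). \tag{4.2}$$

This property implies Pareto optimality.

**Theorem 4.2:** In a $\boldsymbol\kappa$-problem with $\ell\ge2$, the point $\bar x$ is properly efficient if and only if it is $p$-stationary for some strictly positive $p$. For such a $p$, (4.2) holds for the index $i$ with

$$C=C_i=\frac{b_i}{p_i}\sum_{j\ne i}\frac{p_j}{a_j}.$$

For given $p$, $\boldsymbol\kappa$ and $i$, no smaller constant is valid in all $\boldsymbol\kappa$-problems.

**Proof:** Let $\bar x$ be $p$-stationary with $p$ strictly positive. Put $w=f(x)-f(\bar x)$, and suppose that $w_i>0$. Since $\Phi(w)\le0$, the number $m=\max_{j\ne i}(-w_j)$ is positive, and

$$0\ge\Phi(w)\ge\frac{p_iw_i}{b_i}-m\sum_{j\ne i}\frac{p_j}{a_j}.$$

This gives (4.2) with $C=C_i$.

Next let $0<C<C_i$. Take $w_i=C$ and $w_j=-1$ for $j\ne i$, so that $\Phi(w)<0$. In the construction leading to (4.1), the gain in $f_i$ exceeds $\varepsilon C$, while every loss is less than $\varepsilon$. Thus (4.2) fails for $C$.

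For the remaining implication we use Geoffrion's separation argument [6]. Let $\bar x$ be properly efficient with constant $C$, and put $z_j(x)=\nabla f_j(\bar x)\cdot(x-\bar x)$. For each $i$, the system

$$z_i(x)>0,\qquad z_i(x)+Cz_j(x)>0\quad(j\ne i)$$

has no solution in $X$, since a short step from $\bar x$ toward a solution would violate (4.2). By separation, some convex combination of these affine functions is nonpositive on $X$. This combination has the form $z_i+C\sum_{j\ne i}\mu_{ij}z_j$ with $\mu_{ij}\ge0$. Adding over $i$ gives stationarity for a strictly positive weight vector. Q.E.D.

The requirement of nonzero gradients cannot be omitted. For $f_1(x)=f_2(x)=x^3$ on $[-1,1]$, the origin is stationary for every weight vector, but it is not Pareto optimal.

## 5. Two Illustrative Examples

**Example 5.1:** Let $D=X=\{x\in E^2:\|x\|\le1,\ x_2\ge0\}$ and $\bar x=0$. Let $F_1,F_2$ be any quasi-concave functions on $D$ with

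$$\nabla F_1(0)=(0,1),\qquad\nabla F_2(0)=(0,-7),$$

whose gradients have Lipschitz constants at most $1$ and $7$, respectively.

We may take $\kappa_1=\kappa_2=1$, so that $B=[1/3,7/3]^2$. For $p\in B$ and $x\in X$ we have $(p_1-7p_2)x_2\le0$. By Theorem 3.2, the origin maximizes $F_1+F_2$. The quadratic Taylor bound does not show this: it bounds the increment by $-6x_2+4\|x\|^2$, which is positive at $(1,0)$.

For instance, take $F_1=(1+x_1)x_2$ and $F_2=-7x_2$. The first function is quasi-concave, being a product of two nonnegative affine functions, and it is not stationary at the origin. The sum equals $-3.575$ at both $(0.5,0.65)$ and $(-0.5,0.55)$, and $-3.6$ at their midpoint, so it is not quasi-concave. Neither partition of these two functions therefore satisfies [2, Theorem 3.1].

**Example 5.2:** We use two objectives from [2, Section 5], with their original labels:

$$f_1=x_1\bigl(30-\tfrac14x_1-2x_2\bigr),\qquad f_3=x_2\bigl(66-\tfrac14x_2-6x_1\bigr).$$

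Here $D=[0,10]^2$ and $X=\{x\in D:x_1+x_2\le15,\ 3x_1+2x_2\le38\}$. Each objective is a product of two nonnegative affine functions on $D$, and so is quasi-concave.

Let $\bar x=(6,\xi)$, where $\xi\approx5.798$ is the smaller root of $2\xi^2-291\xi+1620=0$. Then

$$p_1\nabla f_1(\bar x)+\nabla f_3(\bar x)=0,\qquad p_1=\frac{60-\xi}{24}\approx2.258 .$$

The Hessian of $p_1f_1+f_3$ has determinant $p_1/4-(2p_1+6)^2<0$. Thus $\bar x$ is an interior saddle point of this weighted sum. It maximizes no nontrivial nonnegative weighted sum of the two objectives.

The data for rule (a) are as follows.

| | Hessian norm | Gradient norm at $\bar x$ | Bound on $\Vert x-\bar x\Vert$ | Admissible $\kappa$ |
|---|---|---|---|---|
| $f_1$ | $<2.27$ | $>19.5$ | $8.35$ | $1$ |
| $f_3$ | $<6.26$ | $>44$ | $8.35$ | $6/5$ |

By Theorem 4.2, $\bar x$ is properly efficient, with $C_1<4$ and $C_3<19$. Throughout $X$, a gain in $f_1$ is less than four times the accompanying loss in $f_3$. A gain in $f_3$ is less than nineteen times the accompanying loss in $f_1$.

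## 6. Concluding Remarks

For quasi-concave blocks with Lipschitz gradients that are nonzero at the candidate point, and a bounded feasible set, the numbers $\kappa_i$ determine exactly which sets of weights certify a maximum of the sum. For such objectives they also determine the largest dominance cone that one stationarity relation certifies. These results hold on every convex domain, including at its boundary points.

The optimality assertions concern the class of all problems with given $\kappa_i$ in the Euclidean norm. A particular problem or domain may allow a smaller cone of weights. For blocks that satisfy only rule (c), Theorem 3.2 retains the requirement of [2] and claims no improvement.
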